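# Minimax Exploration in Contextual MDPs with Nonlinear Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular MDPs whose transitions are a generalized linear function of a $d$-dimensional context. There are $S$ states, $A$ actions and $K$ episodes of length $H$. For the multinomial logit link, Modi and Tewari proved regret of order $dS^3H^2\sqrt{AK}$ times an exponential in the size of the scores, and a lower bound of order $H\sqrt{dSAK}$. For every strongly convex, smooth link with a Lipschitz Hessian, we obtain regret $\tilde O(HS\sqrt{dAK})$ on any fixed context sequence and $\tilde O(HS^{5/4}A^{3/4}\sqrt{dK})$ on adaptively chosen contexts. Both bounds carry an additive term that is polynomial in the problem parameters and in $\log K$. Their leading terms depend only logarithmically on the link. For the logit link we prove that the first rate is optimal up to logarithmic factors, and that the second is too when $d\ge\sqrt{SA}$.

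## 1 INTRODUCTION

A reinforcement learning agent that serves patients or customers meets a different environment in every episode. It can share experience between episodes if each one arrives with features that determine its dynamics. Contextual Markov decision processes (CMDPs) formalize this situation (Hallak et al., 2015). Modi and Tewari (2020) proposed mapping the features to each next-state distribution through a generalized linear model (GLM). With the logit link, this gives valid distributions without constraining the features.

Their main theorem bounds the regret of the algorithm GLM-ORL by
$$\tilde O\Big(\Big(\frac{\sqrt d\,\max_{s,a}\|W_{sa}\|_F}{\sqrt\alpha}+\frac d\alpha\Big)\beta SH^2\sqrt{AK}\Big),$$
where $W_{sa}$ are the weight matrices and $\alpha,\beta$ bound the curvature of the link. For the logit link, $1/\alpha$ is $S^2$ times an exponential in the largest score. Their lower bound is $\Omega(H\sqrt{dSAK})$, and they asked for the gap to be closed. Later algorithms for general function classes avoid $1/\alpha$, but here their bounds scale as $S^{3/2}A\sqrt{dK}$, even for i.i.d. contexts (Levy et al., 2023, 2026).

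We show that none of these rates is the right one for the logit model. The answer also depends on whether the contexts can react to the agent. Our contributions are:

- For fixed context sequences, an efficient algorithm with leading regret $\tilde O(HS\sqrt{dAK})$. This improves the leading term of GLM-ORL by a factor of at least $H\sqrt d\,\beta/\alpha$, up to logarithms.
- For adaptive contexts, an algorithm with leading regret $\tilde O(HS\sqrt{dAK}\min\{(SA)^{1/4},\sqrt{Sd}\})$.
- A lower bound of $\Omega(HS\sqrt{dAK})$ for the logit link with fixed contexts. This is $\sqrt S$ times the previous bound.
- A lower bound for adaptive contexts that matches our second algorithm up to logarithms when $d\ge\sqrt{SA}$.

## 2 SETTING AND NOTATION

In episode $k\le K$ the agent sees a context $x_k\in\mathcal X\subset\mathbb R^d$. It then runs a randomized Markov policy $\pi_k$ for $H$ steps, from a fixed start state, in an MDP $M_k$. At a state-action pair $z$, the reward lies in $[0,1]$ with mean $r_k(z)$, and the next state has law $P_k(\cdot|z)$. Let $v_k^\pi$ be the expected return of $\pi$ in $M_k$, and let $v_k^*=\max_\pi v_k^\pi$. The regret is
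$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(v_k^*-v_k^{\pi_k}\big).$$

The contexts are *fixed* if they form an arbitrary sequence, unknown to the agent and chosen before the interaction. They are *adaptive* if $x_k$ may depend on the first $k-1$ episodes. In both cases they may depend on the true parameters. We take $K$ as known; doubling removes this assumption.

### 2.1 GENERALIZED LINEAR MODEL

Each pair $z$ has unknown parameters $\theta_z\in\mathbb R^d$ and $W_z\in\mathbb R^{S\times d}$. For a known link $\Phi$,
$$r_k(z)=\theta_z^\top x_k,\qquad P_k(\cdot|z)=\nabla\Phi(W_zx_k).$$
We stack the parameters as $w=(\theta^\top;W)\in\mathbb R^{(S+1)\times d}$ and write $m(w,x)=(\theta^\top x,\nabla\Phi(Wx))$. A visit to $z$ yields a vector $y$, consisting of the reward and the one-hot next state, with mean $m(w_z,x_k)$. The index $i$ ranges over these $S+1$ coordinates. For every vector $a$,
$$\mathbb E\langle a,y\rangle^2\le 2\textstyle\sum_i m_ia_i^2,\qquad \|y-m\|_1\le3.\tag{1}$$

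**Assumption 2.1.** Every $w_z$ lies in a known closed convex set $\mathcal W$ on which $\|w\|_F\le B$. All contexts satisfy $\|x\|\le R$.

**Assumption 2.2.** Let $u=Wx$ and $u'=W'x$, where $W,W'$ come from $\mathcal W$ and $x\in\mathcal X$. Then, with operator norms for matrices,
$$\langle\nabla\Phi(u)-\nabla\Phi(u'),u-u'\rangle\ge\alpha\|u-u'\|^2,\quad \|\nabla^2\Phi(u)\|\le\beta,\quad \|\nabla^2\Phi(u)-\nabla^2\Phi(u')\|\le M\|u-u'\|.$$

We may take $\alpha\le1\le\beta,M,B,R$. The Lipschitz condition on the Hessian is our addition to the model of Modi and Tewari. Both of their examples satisfy it.

**Example 2.3 (Multinomial logit).** Let $\Phi(u)=\log\sum_ie^{u_i}$. Suppose the rows of $W$ have norm at most $B_p$ and the last row is zero. One can take $\alpha=e^{-4B_pR}/S^2$, $\beta=1$ and $M=3$.

**Example 2.4 (Linear combination).** For $\Phi(u)=\|u\|^2/2$ one can take $\alpha=\beta=M=1$.

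**Additional notation.** Put $n=SA$ and $D=(S+1)d$. For a matrix $E$, let $\|E\|_Z^2=\operatorname{tr}(EZE^\top)$. The letters $c,C$ denote absolute constants that may change from line to line. Fix $\delta\in(0,1)$, and let $\kappa\ge3$ be the least integer such that
$$\kappa\ge C_0\,SAHd\,\beta MBR\,\iota/\alpha,\qquad\text{where }\iota=\log(K\kappa/\delta).$$
The absolute constant $C_0$ is chosen last and is large.

"With high probability" (w.h.p.) means that each concentration inequality is used at level $\delta/(K\kappa)^5$. There are fewer than $(K\kappa)^5$ uses. Each is applied to a process stopped when an earlier bound first fails, which is a predictable time.

We use two standard facts. First, let $X_t\le1$ be adapted, and let $\mathbb E_t$ condition on the past. Ville's inequality and $e^x\le1+x+x^2$ give, w.h.p. and for all partial sums,
$$\textstyle\sum_tX_t\le\sum_t\mathbb E_t[X_t+X_t^2]+C\iota.\tag{2}$$
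If $X_t\in[0,1]$, applying (2) to $X_t$ and to $-X_t/2$ shows that each of $\sum X_t$ and $\sum\mathbb E_tX_t$ is at most twice the other plus $C\iota$.

Second, let $\Lambda_{t+1}=\Lambda_t+\Sigma_t$ with $\Sigma_t\succeq0$ and $\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)\le1$. Then
$$\textstyle\sum_{t\le T}\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)\le2\log\det(\Lambda_1^{-1}\Lambda_{T+1}).\tag{3}$$

## 3 ONLINE ESTIMATES AND CONFIDENCE INTERVALS

This section concerns one pair, with parameter $w^*$ viewed as a vector in $\mathbb R^D$, over at most $K$ rounds. The proofs are in Appendix A.

### 3.1 A ROBUST REGRESSION ROUTINE

We will linearize the link and build design matrices from predicted visit counts. Both steps introduce bias. The following routine tolerates a total bias of $\Gamma$, where $\Gamma\ge\kappa^3$.

> **Algorithm 1 (weighted least squares).** Start from $\hat w=0$ and $\Lambda_1=B^{-2}I$. In round $t$:
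>
> 1. Receive affine maps $f_{t,i}:\mathbb R^D\to\mathbb R$, whose gradients satisfy $\|\phi_{t,i}\|\le\beta R$, and variance proxies $\sigma_{t,i}\ge1/K$. Set
> $$\omega_{t,i}=\|\phi_{t,i}\|_{\Lambda_t^{-1}},\qquad v_{t,i}=\sigma_{t,i}+\Gamma^2\omega_{t,i},\qquad \tau_t=\textstyle\sum_i\omega_{t,i}^2/v_{t,i}.$$
> 2. Receive a weight $q_t\in[0,H]$, and then a response $Y_t\in\mathbb R^{S+1}$.
> 3. Set $\Lambda_{t+1}=\Lambda_t+q_t\sum_i\phi_{t,i}\phi_{t,i}^\top/v_{t,i}$, and add $\Lambda_{t+1}^{-1}\sum_i\phi_{t,i}\big(Y_{t,i}-q_tf_{t,i}(\hat w)\big)/v_{t,i}$ to $\hat w$.

We require the noise $\xi_t=Y_t-q_tf_t(w^*)$ to satisfy, for every predictable vector $a$,
$$\|\xi_t\|_1\le\Gamma,\qquad \|\mathbb E_t\xi_t\|_1\le c_t,\qquad \mathbb E_t\langle a,\xi_t\rangle^2\le24q_t\textstyle\sum_i\sigma_{t,i}a_i^2+\Gamma c_t\|a\|_\infty^2,\tag{N}$$
where the $c_t$ are predictable and $\sum_tc_t\le\Gamma$.

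Following Jin (2026), a *repair* of size $\lambda$ adds $\pm\lambda\Lambda_t^{-1}\phi_{t,i}/\omega_{t,i}$ to $\hat w$ between steps 1 and 2. It does nothing if $\phi_{t,i}=0$. A repair is *correct* if $|f_{t,i}(\hat w)-f_{t,i}(w^*)|>\lambda\omega_{t,i}$ and its sign reduces this error.

**Lemma 3.1.** There are absolute constants $C_1,C_2$ such that the following hold, with $\Psi^*=C_2D\iota$.

(a) For all inputs, $\tau_t\le1/H$ and $\sum_tq_t\tau_t\le CD\iota$.

(b) Suppose (N) holds, the sequence $(f_t,\sigma_t,q_t)$ is deterministic, and there are no repairs. For any fixed $t$ and $\phi$, w.h.p. $|\phi^\top(\hat w-w^*)|\le C_1\iota\|\phi\|_{\Lambda_t^{-1}}$ in round $t$.

(c) Let $\Psi=\|\hat w-w^*\|_{\Lambda_t}^2$. Suppose all repairs are predictable and correct, and (N) holds for as long as $\Psi\le\Psi^*$. Then w.h.p., at all times,
$$\Psi+\lambda^2\cdot(\text{number of repairs so far})\le\Psi^*.$$

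### 3.2 A PILOT ESTIMATOR

The pilot estimator may lose polynomial factors. Its role is to provide a linearization of the link and a confidence radius in Hellinger distance. It receives samples $(x_t,y_t)$ with $\mathbb E_ty_t=m(w^*,x_t)$.

Its first stage is an online Newton step, as in Modi and Tewari (2020). Start from any $\bar w_1\in\mathcal W$ and $Z_1=R^2I$, and put $Z_{t+1}=Z_t+x_tx_t^\top$. Let $\bar w_{t+1}$ be the projection onto $\mathcal W$, in the norm $\|\cdot\|_{Z_{t+1}}$, of
$$\bar w_t-\alpha^{-1}\big(m(\bar w_t,x_t)-y_t\big)x_t^\top Z_{t+1}^{-1}.$$
For a context $x$, let $f$ be the tangent map of $m(\cdot,x)$ at $\bar w_t$, and let $\epsilon=\kappa^2\|x\|^2_{Z_t^{-1}}$.

The second stage is Algorithm 1 with these maps, $\Gamma=\kappa^3$, $q_t=1$, $Y_t=y_t$ and
$$b_i=\kappa\omega_i+\epsilon+1/K,\qquad\sigma_i=\max\{f_i(\hat w),0\}+b_i.$$
Call a vector *valid* if it consists of a number in $[0,1]$ followed by a distribution on states. At context $x$ the estimator returns:

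- the map $f$;
- a valid vector $\tilde m$ with $|\tilde m_i-f_i(\hat w)|\le b_i$ for all $i$, or any valid vector if there is none;
- the radius $u=\epsilon+4\sum_ib_i^2/\sigma_i$.

**Lemma 3.2.** Always $u\le\kappa^9$, and the radii at the samples $x_t$ sum to at most $\kappa^9$. W.h.p., at all times and for all $x$, the true mean $m=m(w^*,x)$ satisfies
$$\textstyle\sum_i(\sqrt{m_i}-\sqrt{\tilde m_i})^2\le u,\qquad\|f(w^*)-m\|_1\le\min\{u,\kappa^2\}.$$

## 4 NO-REGRET ALGORITHMS

### 4.1 LINEARIZING THE CMDP

Both algorithms share the following step. After $x_k$ is revealed, episode $k$ is declared a *pilot episode* with probability $\rho_0=\kappa^{-24}$. From a pilot episode, one uniformly chosen transition is given to the pilot estimator of its pair. The pilot estimators see no other data.

In every episode they supply $f(z;\cdot)$, $\tilde m(z)$ and $u(z)$ at the context $x_k$. We omit the index $k$ when it is clear. Write $m(z)=m(w_z,x_k)$ and $f^*(z)=f(z;w_z)$.

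The vectors $\tilde m(z)=(\tilde r(z),\tilde P(\cdot|z))$ define a pilot MDP with optimal value functions $\tilde V_h$. The occupancy measures $q=(q_h(z))$ of this MDP form a polytope. To *play* $q$ is to run a Markov policy whose pilot occupancy is $q$. Put
$$q(z)=\textstyle\sum_hq_h(z),\qquad\tilde v(q)=\sum_zq(z)\tilde r(z),\qquad U(q)=\sum_zq(z)u(z).$$
Let $q^{k,0}$ maximize the concave function $\tilde v(q)+6H^{3/2}\sqrt{U(q)}$. Pilot episodes play $q^{k,0}$. All other episodes play a point of the polytope
$$\mathcal Q_k=\big\{q:\ U(q)\le\zeta_k,\ \ \tilde v(q)\ge\max\tilde v-6H^{3/2}\sqrt{\zeta_k}\big\},\qquad\zeta_k=9U(q^{k,0}).$$
This set contains $q^{k,0}$.

Let $g_h(z)\in\mathbb R^{S+1}$ have reward coordinate $1$ and state coordinates $\tilde V_{h+1}(s')-\tilde P\tilde V_{h+1}(z)$. For a family of vectors $F=(F(z))_z$, define
$$L_k(q,F)=\tilde v(q)+\textstyle\sum_{h,z}q_h(z)\langle g_h(z),F(z)-\tilde m(z)\rangle.$$
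The *linearized value* is $L_k(q)=L_k(q,f^*)$, which is linear in $q$. Its gap is $G_k(q)=\max_{\mathcal Q_k}L_k-L_k(q)$.

The main algorithms run further copies of Algorithm 1, with $\Gamma=\kappa^{50}$ from now on. Suppose $q$ is played and the trajectory is $(z_h,y_h)_{h\le H}$. The copy for pair $z$ uses the maps $f(z;\cdot)$, the weight $q(z)$, and
$$\sigma_i(z)=\tilde m_i(z)+\Gamma^2u(z)+\tfrac1K,\qquad Y(z)=q(z)\tilde m(z)+\textstyle\sum_{h:z_h=z}\big(y_h-\tilde m(z)\big).\tag{4}$$
Only the response depends on the trajectory.

**Lemma 4.1 (Linearization).** For fixed or adaptive contexts, the following hold w.h.p.

(a) $\sum_k\zeta_k\le\kappa^{45}$, and the pilot episodes have total regret at most $\sqrt K+CH\iota$.

(b) $\mathcal Q_k$ contains the pilot occupancy of an optimal policy of $M_k$. If $\pi$ has pilot occupancy $q\in\mathcal Q_k$, then $|v_k^\pi-L_k(q)|\le\mathrm{err}_k$, where $\sum_k\mathrm{err}_k\le\sqrt K+\kappa^C$.

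(c) Let $\nu_k=3+(S+1)(\Gamma^2\zeta_k+H/K)$. Then $\sum_k\nu_k\le3K+\kappa^C$, and every $q\in\mathcal Q_k$ satisfies $\sum_{h,z,i}q_h(z)\sigma_i(z)g_{h,i}(z)^2\le H^2\nu_k$.

(d) When points of $\mathcal Q_k$ are played, the data (4) satisfy (N).

The proof is in Appendix B. By (b), playing $q\in\mathcal Q_k$ costs regret at most $G_k(q)+2\,\mathrm{err}_k$.

To define the exploration bonus, let
$$\gamma=\sqrt{K/(nD)}+\Gamma^2,\qquad T_k(q)=\textstyle\sum_zq(z)\tau(z),\qquad \mathcal B_k(q)=H\big(\nu_k/\gamma+2\gamma T_k(q)\big).$$
With $\tau_i=\omega_i^2/v_i$, the identity $\omega_i^2=\tau_i(\sigma_i+\Gamma^2\omega_i)$ implies $\omega_i\le\sqrt{\tau_i\sigma_i}+\Gamma^2\tau_i$. Cauchy–Schwarz and (c) then give, for $q\in\mathcal Q_k$,
$$\textstyle\sum_{h,z,i}q_h(z)|g_{h,i}(z)|\,\omega_i(z)\le H\sqrt{\nu_kT_k(q)}+H\Gamma^2T_k(q)\le\mathcal B_k(q).\tag{5}$$

### 4.2 FIXED CONTEXTS

Lemma 3.1(b) needs a design that is independent of the noise. We obtain one from a cascade of learners. Each learner plans with its own bonus and with the estimates of the learner below it.

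> **Algorithm 2 (cascade).** Let $\bar\ell=\lceil\log_2(K+1)\rceil$, and let $\rho_\ell=(1-\rho_0)2^{\ell-1}/(2^{\bar\ell}-1)$ for $1\le\ell\le\bar\ell$. Each level $\ell\ge1$ keeps a copy of Algorithm 1 for every pair. In episode $k$:
>
> 1. Set $\hat L^0_k=0$. For $\ell\ge1$, set $\hat L_k^\ell(q)=L_k\big(q,(f(z;\hat w_z^\ell))_z\big)$ and $b_k^\ell=C_1\iota\,\mathcal B_k^\ell$, using the estimates and matrices of level $\ell$.
> 2. For $\ell\ge1$, let $q^{k,\ell}$ maximize $\hat L_k^{\ell-1}+8b_k^\ell$ over $\mathcal Q_k$, breaking ties by a fixed rule.
> 3. Draw $\ell_k\sim(\rho_0,\dots,\rho_{\bar\ell})$ and play $q^{k,\ell_k}$. Update only level $\ell_k$, where level $0$ is the pilot.

An episode requires $\bar\ell$ linear programs, one concave maximization, at most one projection onto $\mathcal W$, and matrix updates of polynomial size. No past samples are stored.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, for every fixed context sequence, Algorithm 2 satisfies with probability at least $1-\delta$
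$$\mathrm{Reg}(K)\le C\iota^3HS\sqrt{dAK}+\kappa^C.$$

#### 4.2.1 Proof of Theorem 4.2

*Validity of the bonuses.* Generate each episode from its own independent random seed. Fix $\ell\ge1$. Condition on all the labels $\ell_k$ and on the seeds of the episodes with $\ell_k<\ell$.

The contexts are fixed, and no level uses data from a higher one. Hence the pilot outputs and $\hat L_k^{\ell-1}$ are now deterministic for all $k$. By induction on $k$, so are the matrices of level $\ell$ and the points $q^{k,\ell}$, since neither depends on the responses of level $\ell$. The seeds of level $\ell$ remain independent.

We can therefore apply Lemma 3.1(b) to every gradient of every episode. With (5), this gives w.h.p.
$$|\hat L_k^\ell(q)-L_k(q)|\le b_k^\ell(q)\qquad\text{for all }k,\ \ell\ge1,\ q\in\mathcal Q_k.\tag{6}$$

*Contraction across levels.* Fix $k$ and drop it from the notation. Let $e_0=H+\mathrm{err}_k$ and $e_\ell=b^\ell(q^\ell)+e_{\ell-1}/4$. We claim that $|\hat L^\ell-L|\le G/2+e_\ell$ on $\mathcal Q_k$.

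This holds for $\ell=0$ by Lemma 4.1(b). If it holds for $\ell-1$, then
$$\hat L^{\ell-1}(q^\ell)-\hat L^{\ell-1}(q)\le\tfrac32G(q)-\tfrac12G(q^\ell)+2e_{\ell-1}.$$
The optimality of $q^\ell$ now yields, for all $q\in\mathcal Q_k$,
$$8b^\ell(q)+\tfrac12G(q^\ell)\le\tfrac32G(q)+8e_\ell.$$
Together with (6), this proves the claim for $\ell$. Choosing $q$ with $G(q)=0$ also gives $G(q^\ell)\le16e_\ell$.

Since $\rho_{\ell+1}=2\rho_\ell$ for $\ell\ge1$, the recursion for $e_\ell$ implies
$$\textstyle\sum_{\ell\ge1}\rho_\ell e_\ell\le\sum_{\ell\ge1}\rho_\ell b^\ell(q^\ell)+\frac12\sum_{\ell\ge1}\rho_\ell e_\ell+\frac14\rho_1e_0.$$
Using $\rho_1\le1/K$, we conclude that
$$\textstyle\sum_{\ell\ge1}\rho_\ell G(q^\ell)\le32\sum_{\ell\ge1}\rho_\ell b^\ell(q^\ell)+8e_0/K.\tag{7}$$

*Summation.* Lemma 3.1(a) gives $T_k^\ell\le1$ and $\sum_{k:\ell_k=\ell}T_k^\ell(q^{k,\ell})\le CnD\iota$. The label $\ell_k$ is drawn after $q^{k,\ell}$ is computed. So (2) gives $\rho_\ell\sum_kT_k^\ell(q^{k,\ell})\le CnD\iota$. The sum of (7) over $k$ is therefore at most
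$$C\iota H\Big(\frac{3K+\kappa^C}{\gamma}+\gamma\bar\ell nD\iota\Big)+\kappa^C\le C\iota^3H\sqrt{nDK}+\kappa^C.$$
After adding $2\sum_k\mathrm{err}_k$, this bounds the sum of the conditional expected regrets from non-pilot episodes. Each episode has regret in $[0,H]$, so (2) converts it into a bound on the realized sum. Lemma 4.1(a) and $nD\le2S^2Ad$ finish the proof. ∎

### 4.3 ADAPTIVE CONTEXTS

Adaptive contexts can reveal the noise of one level to the design of that level, so the preceding argument fails. Lemma 3.1(c) still shows that a few repairs suffice to make the estimates accurate. We treat every short list of repairs as an expert and merge the experts into one forecast of the model. Set
$$\lambda=\min\{n^{1/4},2\sqrt{\Psi^*}\},\qquad J=\lfloor\Psi^*/\lambda^2\rfloor,\qquad\eta=\lambda H\sqrt{D/(nK)}.$$

> **Algorithm 3 (repaired forecasts).** For each pair, an expert $e$ is a list of at most $J$ triples (episode, coordinate, sign). It runs Algorithm 1 with the listed repairs of size $\lambda$. The experts of a pair share their matrices, and their weights $\mathsf w_e$ start as a uniform distribution. Pilot episodes proceed as in Section 4.1. In any other episode $k$:
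>
> 1. For each pair and coordinate, let $\mathcal I_i$ be the interval with center $\tilde m_i$ and half-length $2\sqrt{\tilde m_iu}+2u$. After applying its repairs, expert $e$ predicts $\hat f_i^e$, the projection of $f_i(\hat w^e)$ onto $\mathcal I_i$.
> 2. For $F_i\in\mathcal I_i$, define
> $$s_i^e=\operatorname{sign}(\hat f^e_i-F_i)\big(|\hat f_i^e-F_i|-\lambda\omega_i\big)_+,\qquad a_i^e=s_i^e/(400\sigma_i).$$
> Choose $F_i$ so that $\sum_e\mathsf w_ea_i^e=0$.
> 3. Play a maximizer $q^k$ over $\mathcal Q_k$ of
> $$L_k(q,F)+2\lambda\mathcal B_k(q)+\eta\nu_k\textstyle\sum_z\log q(z).$$
> The sum omits pairs for which $q(z)=0$ throughout $\mathcal Q_k$.
> 4. For each pair $z$, multiply $\mathsf w_e$ by $1+\langle a^e,Y(z)-q^k(z)F(z)\rangle$. Update all regressions with (4).

Step 2 has a solution by the intermediate value theorem. The sum is nonnegative at the left end of $\mathcal I_i$ and nonpositive at the right end.

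**Theorem 4.3.** Under Assumptions 2.1 and 2.2, for adaptive contexts, Algorithm 3 satisfies with probability at least $1-\delta$
$$\mathrm{Reg}(K)\le C\iota^3HS\sqrt{dAK}\,\min\{(SA)^{1/4},\sqrt{Sd}\}+\kappa^C.$$

#### 4.3.1 Proof of Theorem 4.3

Sums over $k$ in this proof range over the non-pilot episodes.

**Lemma 4.4.** W.h.p. there are numbers $s_i(z)$ in each episode such that
$$|F_i(z)-f_i^*(z)|\le2\lambda\omega_i(z)+|s_i(z)|,$$
and the quantities $X_k=\sum_{z,i}q^k(z)s_i(z)^2/\sigma_i(z)$ satisfy $\sum_kX_k\le CnJ\iota$.

*Proof.* Fix a pair and write $q=q^k(z)$. Since $\sigma_i\ge\tilde m_i+\Gamma^2u$, the length of $\mathcal I_i$ is at most $4\sigma_i/\Gamma$. Hence $\|a^e\|_\infty\le1/(100\Gamma)$. The length is also at most $8\kappa^9$, so $\|Y-qF\|_1\le\Gamma$. The weights therefore stay positive, and step 2 keeps their sum equal to one.

Consider an ideal run that knows $w_z$ and, in each episode, makes correct repairs until none is available. This terminates because each repair lowers $\Psi$ by at least $\lambda^2$ (Appendix A). The run is predictable. By Lemma 3.1(c) it makes at most $J$ repairs w.h.p., so it coincides with some expert. Let $s$ and $a$ be its vectors in step 2.

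Lemma 3.2 gives $f_i^*\in\mathcal I_i$. The projected prediction of the ideal run is thus within $\lambda\omega_i$ of $f_i^*$. This proves the first claim and shows that $s_i(f_i^*-F_i)\ge s_i^2$. If $J=0$ there is only one expert, and step 2 forces $s=0$. So assume $J\ge1$.

Put $\mu=q\langle a,f^*-F\rangle$ and $\psi=\langle a,Y-qf^*\rangle$. Both are at most $1/100$ in absolute value, and
$$\mu\ge\textstyle\frac{q}{400}\sum_is_i^2/\sigma_i=400\,q\sum_i\sigma_ia_i^2.$$
The weight of the ideal expert is multiplied by $1+\mu+\psi$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\log(1+\mu+\psi)\ge\mu/2-(2\psi^2-\psi).$$
Apply (2) to $2\psi^2-\psi$, whose square is at most $2\psi^2$. By (N),
$$\textstyle\sum_k(2\psi^2-\psi)\le96\sum_kq\sum_i\sigma_ia_i^2+C\iota\le\frac14\sum_k\mu+C\iota.$$
The final weight is at most one, and there are at most $(2K(S+1)+1)^J$ experts. Thus $\sum_k\mu\le CJ\iota$. Summing over pairs proves the lemma. ∎

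Let $\varrho(q)=\sum_zq(z)/q^k(z)$, summed over the pairs retained in step 3. Then $\sum_{z,i}q(z)s_i(z)^2/\sigma_i(z)\le\varrho(q)X_k$. Lemma 4.4, (5) and Lemma 4.1(c) give, for $q\in\mathcal Q_k$,
$$|L_k(q,F)-L_k(q)|\le2\lambda\mathcal B_k(q)+H\sqrt{\nu_k\varrho(q)X_k}\le2\lambda\mathcal B_k(q)+\eta\nu_k\varrho(q)+\frac{H^2X_k}{4\eta}.$$
The first-order condition in step 3 gives
$$L_k(q,F)+2\lambda\mathcal B_k(q)+\eta\nu_k\varrho(q)\le L_k(q^k,F)+2\lambda\mathcal B_k(q^k)+\eta\nu_kn.$$
Use the first display at a maximizer of $L_k$ and at $q^k$, where $\varrho(q^k)\le n$. With the second display, this yields
$$G_k(q^k)\le4\lambda\mathcal B_k(q^k)+2\eta\nu_kn+H^2X_k/(2\eta).$$

By Lemmas 3.1(a) and 4.1(c), the first two terms sum to at most $C\lambda\iota H\sqrt{nDK}+\kappa^C$. If $\lambda=2\sqrt{\Psi^*}$, then $J=0$ and the third term vanishes. Otherwise $n=\lambda^4$, and the third term sums to at most
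$$CH^2nD\iota^2/(\lambda^2\eta)=C\lambda\iota^2H\sqrt{nDK}.$$
Parts (a) and (b) of Lemma 4.1 complete the proof. ∎

## 5 LOWER BOUNDS FOR THE LOGIT MODEL

**Theorem 5.1.** Let $S\ge C$, $A\ge2$, $\min\{H,d\}\ge C\log S$ and $K\ge(SAHd)^C$. Consider Example 2.3 with $R=2$ and $B_p=C\log(SAHd)$. For every algorithm:

(a) There are an instance and a fixed context sequence for which
$$\mathbb E\,\mathrm{Reg}(K)\ge cHS\sqrt{dAK}.$$

(b) There are an instance and an adaptive choice of contexts for which
$$\mathbb E\,\mathrm{Reg}(K)\ge cHS\sqrt{dAK}\;\frac{\min\{(SA)^{1/4},\sqrt d\}}{\sqrt{\log(SA)}}.$$

The proof is in Appendix C. The extra factor $\sqrt S$ comes from the nonlinearity. A few context coordinates select which two next states carry almost all the probability. Each state-action pair then contains $\Theta(S)$ nearly unrelated regression problems.

On this class $1/\alpha$ is polynomial in $S,A,H,d$. Taking $\delta=1/K$ in Theorems 4.2 and 4.3 gives the following.

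**Corollary 5.2.** Under the conditions of Theorem 5.1, the minimax expected regret is $\tilde\Theta(HS\sqrt{dAK})$ for fixed contexts. If also $d\ge\sqrt{SA}$, it is $\tilde\Theta(HS^{5/4}A^{3/4}\sqrt{dK})$ for adaptive contexts.

## 6 DISCUSSION

| Algorithm | Contexts | Leading regret for the logit link |
|---|---|---|
| GLM-ORL (Modi and Tewari, 2020) | adaptive | $e^{O(B_pR)}H^2S^3d\sqrt{AK}$ |
| OMG-CMDP! (Levy et al., 2023) | adaptive | $H^{5/2}S^{3/2}A\sqrt{dK}$ |
| OVI-CMDP (Levy et al., 2026), layered MDPs | i.i.d. | $HS^{3/2}A\sqrt{dK}$ |
| Algorithm 3 | adaptive | $HS^{5/4}A^{3/4}\sqrt{dK}$ |
| Algorithm 2 | fixed, including i.i.d. | $HS\sqrt{dAK}$ |

*Table 1: Logarithmic factors are omitted. The second and third rows substitute the log-covering number $\tilde O(S^2Ad)$ into bounds stated for general function classes.*

### 6.1 RELATED WORK

**Contextual MDPs.** Abbasi-Yadkori and Neu (2014) and Dann et al. (2019) gave earlier regret bounds for parametric CMDPs. Our model is that of Modi and Tewari (2020), whose estimator builds on Hazan et al. (2007) and Zhang et al. (2016). The logarithmic barrier on occupancy measures in Algorithm 3 is taken from Levy et al. (2023). Levy et al. (2026) show that the dynamics term of their bound is optimal for worst-case function classes. Our rates are smaller because we exploit the local linearity of the GLM.

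**Logit MDPs.** Hwang and Oh (2023) introduced MDPs with logit transitions and a shared parameter. Li et al. (2024) moved the curvature to lower-order terms, and Boudart et al. (2026) obtained variance-aware rates. These bounds are linear in the number of parameters, which is $S^2Ad$ here. Theorem 4.2 scales with its square root.

**Linear and logistic bandits.** Splitting data into levels to gain independence goes back to Auer (2002) and Chu et al. (2011). Bae and Lee (2026) combine it with a pilot estimate and a one-step correction for logistic bandits. Our induction over levels resembles the induction over epochs in Simchi-Levi and Xu (2022).

The work closest to Section 4.3 is Jin (2026), who found the fourth-root price of adaptivity in linear bandits. We take two ideas from that paper: repair sequences, and planting a good arm whose identity does not affect the law of the features. Our algorithm aggregates forecasts of the model, where Jin's aggregates recommended actions. Our lower bound must also handle one context shared by all arms and a non-Gaussian posterior.

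**Other tools.** The weights in Algorithm 1 follow He et al. (2022) and Zhou and Gu (2022). Step 2 of Algorithm 3 is a form of defensive forecasting (Vovk et al., 2005), and Appel and Kosoy (2025) use related betting schemes for set-valued predictions. We also use Hellinger changes of measure (Foster et al., 2021), a total variance argument (Azar et al., 2017) and the tree construction of Domingues et al. (2021).

### 6.2 REMAINING GAPS

The exponent in the additive term $\kappa^C$ is large, of the order of a hundred, and we have not optimized it. Our theorems identify the leading term for large $K$. They give no improvement for short interactions.

For adaptive contexts with $d<\sqrt{SA}$, our upper and lower bounds differ by a factor of up to $\sqrt S$, besides logarithms. For very well-conditioned links, the adaptive bound need not beat GLM-ORL in every parameter regime. We claim optimality only for the logit link. Finally, Algorithm 3 keeps a number of experts exponential in $J$.

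## 7 CONCLUSION AND FUTURE WORK

Up to logarithms, the curvature of the link need not appear in the leading regret of a generalized linear CMDP. For the logit model, the optimal rate is $HS\sqrt{dAK}$ on fixed contexts, and adaptivity costs a further $(SA)^{1/4}$ once $d\ge\sqrt{SA}$. Natural next steps are to settle the adaptive rate for smaller $d$, to attain it in polynomial time, and to reduce the additive term.

## A PROOFS FROM SECTION 3

### A.1 PROOF OF LEMMA 3.1

**(a)** Since $\omega_{t,i}\le B\beta R$, we have $\tau_t\le(S+1)B\beta R/\Gamma^2\le1/H$. The increment $\Sigma_t=\Lambda_{t+1}-\Lambda_t$ satisfies $\operatorname{tr}(\Lambda_t^{-1}\Sigma_t)=q_t\tau_t\le1$ and $\|\Sigma_t\|\le H(S+1)K\beta^2R^2$. Now apply (3).

For the other parts, put $\bar\xi_t=\sum_i\phi_{t,i}\xi_{t,i}/v_{t,i}$. Each update adds $\bar\xi_t$ to the vector $\Lambda(\hat w-w^*)$. Also, (2) and (N) give, for predictable $a_t$ with $\|a_t\|_\infty\le1/\Gamma$,
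$$\textstyle\sum_t\langle a_t,\xi_t\rangle\le24\sum_tq_t\sum_iv_{t,i}a_{t,i}^2+C\iota.\tag{8}$$

**(b)** Normalize so that $\|\phi\|_{\Lambda_t^{-1}}=1$. Then
$$\phi^\top(\hat w-w^*)=-\phi^\top\Lambda_t^{-1}\Lambda_1w^*+\textstyle\sum_{j<t}\langle a_j,\xi_j\rangle,\qquad a_{j,i}=\phi^\top\Lambda_t^{-1}\phi_{j,i}/v_{j,i}.$$
The first term is at most $\|w^*\|_{\Lambda_1}\le1$ in absolute value. The vectors $a_j$ are deterministic, with $|a_{j,i}|\le\omega_{j,i}/v_{j,i}\le\Gamma^{-2}$ and $\sum_{j<t}q_j\sum_iv_{j,i}a_{j,i}^2\le1$. Apply (8) to $\pm a_j$.

**(c)** Initially $\Psi\le1$. Write $e=\hat w-w^*$. A correct repair lowers $\Psi$ by $2\lambda|\phi_{t,i}^\top e|/\omega_{t,i}-\lambda^2\ge\lambda^2$.

For an update, let $e_t'=\Lambda_{t+1}^{-1}\Lambda_te$. The new error is $e'_t+\Lambda_{t+1}^{-1}\bar\xi_t$. Since $\Lambda_{t+1}\Lambda_t^{-1}\Lambda_{t+1}\succeq\Lambda_{t+1}+\Sigma_t$, we have
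$$\|e\|^2_{\Lambda_t}\ge\|e_t'\|^2_{\Lambda_{t+1}}+\|e_t'\|_{\Sigma_t}^2.$$
The update therefore increases $\Psi$ by at most
$$2\langle e_t',\bar\xi_t\rangle-\|e_t'\|^2_{\Sigma_t}+\|\bar\xi_t\|^2_{\Lambda_t^{-1}}.$$

Stop when $\Psi$ first exceeds $\Psi^*$. Until then, $a_{t,i}=\phi_{t,i}^\top e_t'/(48v_{t,i})$ satisfies $|a_{t,i}|\le\sqrt{\Psi^*}/\Gamma^2\le1/\Gamma$. By (8), the first two terms above sum to at most $C\iota$.

For the third term, note that $\|\bar\xi_t\|_{\Lambda_t^{-1}}\le\|\xi_t\|_1/\Gamma^2\le1$. Applying (N) to each coordinate of $\Lambda_t^{-1/2}\bar\xi_t$ gives
$$\mathbb E_t\|\bar\xi_t\|^2_{\Lambda_t^{-1}}\le24q_t\tau_t+Dc_t/\Gamma^3.$$
By (2) and part (a), the third terms sum to at most $CD\iota$.

The quantity in (c) is thus at most $CD\iota$ up to and including the stopping time, with $C$ independent of $C_2$. Taking $C_2\ge C$ shows that the process is never stopped. ∎

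### A.2 PROOF OF LEMMA 3.2

*First stage.* Let $E_t=\bar w_t-w^*$ and $m_t=m(w^*,x_t)$. Projection does not increase the distance to $w^*$, and $\|m(\bar w_t,x_t)-y_t\|\le4\beta BR$. Assumption 2.2 therefore gives
$$\|E_{t+1}\|^2_{Z_{t+1}}\le\|E_t\|^2_{Z_t}+\Big[\tfrac2\alpha\langle y_t-m_t,E_tx_t\rangle-\|E_tx_t\|^2\Big]+\Big(\tfrac{4\beta BR}{\alpha}\Big)^2\|x_t\|^2_{Z_t^{-1}}.$$
Since $\|y_t-m_t\|\le2$, Hoeffding's lemma shows that the exponential of $\alpha^2/8$ times the sum of the brackets is a supermartingale. So w.h.p. the brackets sum to at most $C\iota/\alpha^2$. With (3), we obtain $\|E_t\|^2_{Z_t}\le Cd\iota(\beta BR/\alpha)^2$.

By Taylor's theorem,
$$\|f(w^*)-m\|_1\le\sqrt SM\|E_tx\|^2\le\sqrt SM\|E_t\|^2_{Z_t}\|x\|^2_{Z_t^{-1}}\le\epsilon.$$
Moreover $\epsilon\le\kappa^2$ always, and (3) gives $\sum_t\epsilon_t\le\kappa^3$.

*Second stage.* While $\Psi\le\Psi^*$, we have $|m_i-f_i(\hat w)|\le\sqrt{\Psi^*}\omega_i+\epsilon\le b_i$, and hence $m_i\le\sigma_i$. By (1), condition (N) then holds with $c_t=\epsilon_t$. Lemma 3.1(c) shows that w.h.p. $\Psi\le\Psi^*$ at all times.

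Both $m_i$ and $\tilde m_i$ now lie in $[(\sigma_i-2b_i)_+,\sigma_i]$. Thus $|\sqrt{m_i}-\sqrt{\tilde m_i}|\le2b_i/\sqrt{\sigma_i}$, which proves the Hellinger bound.

Finally, $\sigma_i\ge b_i$ implies $v_i\le\kappa^6\sigma_i$ and $\sigma_i\ge\epsilon+1/K$. Therefore
$$u\le\epsilon+8\kappa^8\tau+8(S+1)(\epsilon+1/K).$$
Lemma 3.1(a) and the bounds on $\epsilon$ give both deterministic claims. ∎

## B PROOF OF LEMMA 4.1

Work on the event of Lemma 3.2. By Cauchy–Schwarz, $\|m(z)-\tilde m(z)\|_1^2\le\min\{8u(z),9\}$.

*Change of measure.* Fix a policy with pilot occupancy $q$ and true occupancy $p$. The triangle and data processing inequalities for Hellinger distance give
$$\|\sqrt{p_{h+1}}-\sqrt{q_{h+1}}\|\le\|\sqrt{p_h}-\sqrt{q_h}\|+\big(\textstyle\sum_zq_h(z)u(z)\big)^{1/2}.$$
The same holds with $p_h$ in the last term. Writing $\Delta_h(z)=|\sqrt{p_h(z)}-\sqrt{q_h(z)}|$, we get
$$\textstyle\sum_{h,z}\Delta_h(z)^2\le H^2\min\{U(p),U(q)\}.\tag{9}$$
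Since $|p_h-q_h|\le2\sqrt{q_h}\,\Delta_h+\Delta_h^2$, every function $\psi_h(z)$ satisfies
$$\textstyle\sum_{h,z}|p_h-q_h||\psi_h|\le2H\big(U(q)\sum_{h,z}q_h\psi_h^2\big)^{1/2}+H^2U(q)\|\psi\|_\infty.\tag{10}$$

**(a)** Let $\bar H=3H^{3/2}$. The simulation lemma gives
$$|v_k^\pi-\tilde v(q)|\le H\textstyle\sum_zq(z)\|m(z)-\tilde m(z)\|_1\le\bar H\sqrt{U(q)}.$$
Let $q^*$ be the pilot occupancy of an optimal policy. Let $\pi^0$ play $q^{k,0}$, and let $p^{k,0}$ be its true occupancy. Then
$$v_k^*+\bar H\sqrt{U(q^*)}\le\max_q\big[\tilde v(q)+2\bar H\sqrt{U(q)}\big]\le v_k^{\pi^0}+\bar H\sqrt{\zeta_k}.\tag{11}$$

Consider the radius of the sample given to a pilot estimator in episode $k$, taken as zero if there is none. Its conditional mean is $\rho_0U(p^{k,0})/H$. These radii are at most $\kappa^9$ and sum to at most $n\kappa^9$. So (2) gives $\sum_kU(p^{k,0})\le CHn\iota\kappa^9/\rho_0$.

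From $q_h\le2p_h+2\Delta_h^2$ and (9) we have $U(q)\le4H^2\kappa^9U(p)$. Hence
$$\textstyle\sum_k\zeta_k\le CH^3n\iota\kappa^{18}/\rho_0\le\kappa^{45}.$$
By (11) and (2), the pilot episodes have regret at most $2\rho_0\bar H\sqrt{K\kappa^{45}}+CH\iota\le\sqrt K+CH\iota$.

**(b)** Inequality (11) implies $U(q^*)\le\zeta_k$. It also gives
$$\max\tilde v\le v_k^*+\bar H\sqrt{\zeta_k}\le\tilde v(q^*)+2\bar H\sqrt{\zeta_k}.$$
Thus $q^*\in\mathcal Q_k$.

For a pair $z$ with state $s$, let $\mathrm{gap}_h(z)=\tilde V_h(s)-\tilde r(z)-\tilde P\tilde V_{h+1}(z)\in[0,H]$. Put $\psi_h=\langle g_h,m-\tilde m\rangle-\mathrm{gap}_h$. Telescoping $\tilde V$ in each of the two MDPs gives
$$v_k^\pi-\max\tilde v=\textstyle\sum_{h,z}p_h\psi_h,\qquad L_k(q,m)-\max\tilde v=\sum_{h,z}q_h\psi_h.$$
For $q\in\mathcal Q_k$ we have $\sum q_h\,\mathrm{gap}_h=\max\tilde v-\tilde v(q)\le2\bar H\sqrt{\zeta_k}$. So $\sum q_h\psi_h^2\le16H^2\zeta_k+4H\bar H\sqrt{\zeta_k}$, and $\|\psi\|_\infty\le4H$.

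Apply (10), and use $|L_k(q,m)-L_k(q)|\le H\zeta_k$ from Lemma 3.2. This shows that we may take $\mathrm{err}_k=CH^3(\zeta_k+\zeta_k^{3/4})$. By Hölder's inequality,
$$\textstyle\sum_k\mathrm{err}_k\le CH^3(\kappa^{45}+K^{1/4}\kappa^{34})\le\sqrt K+\kappa^C.$$

**(c)** Let $\tilde{\mathbb E}$ denote expectation under $q$ in the pilot MDP. Since $\tilde V_{H+1}=0$ and $0\le\tilde P\tilde V_{h+1}(z_h)\le\tilde V_h(s_h)\le H$,
$$\tilde{\mathbb E}\sum_h\operatorname{Var}_{\tilde P(\cdot|z_h)}\tilde V_{h+1}\le\tilde{\mathbb E}\sum_h\big[\tilde V_h(s_h)^2-(\tilde P\tilde V_{h+1}(z_h))^2\big]\le2H\,\tilde{\mathbb E}\sum_h\big[\tilde V_h(s_h)-\tilde V_{h+1}(s_{h+1})\big]\le2H^2.$$
The reward coordinate adds at most $H$, so $\sum q_h\tilde m_ig_{h,i}^2\le3H^2$. The remaining part of $\sigma_i$ contributes at most $(S+1)H^2(\Gamma^2\zeta_k+H/K)$. The bound on $\sum_k\nu_k$ follows from (a).

**(d)** Fix $z$, and let $N$ be the number of visits to $z$ in the episode. The noise is
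$$Y-q(z)f^*=\textstyle\sum_{h:z_h=z}(y_h-m)+(N-q(z))(m-\tilde m)+q(z)(m-f^*).$$
Its $\ell_1$ norm is at most $6H+H\kappa^2\le\Gamma$. The first term has mean zero, and $\mathbb EN=p(z)$. By (10) with $\psi_h=\|m-\tilde m\|_1$, the mean of the noise has $\ell_1$ norm at most $c_k:=10H^2\zeta_k$. By (a), $\sum_kc_k\le\Gamma$.

Now let $\|a\|_\infty=1$. By (9) and Lemma 3.2,
$$p(z)\le2q(z)+2H^2\zeta_k,\qquad\textstyle\sum_im_ia_i^2\le\min\big\{2,\ 2\sum_i\tilde m_ia_i^2+2u(z)\big\}.$$
We bound the second moment of the inner product of $a$ with each of the three terms.

- The first term is a martingale sum. By (1), it contributes at most $2p(z)\sum_im_ia_i^2\le8q(z)\sum_i\tilde m_ia_i^2+16H^2\zeta_k$.
- The second contributes at most $H(p(z)+q(z))\min\{8u(z),9\}\le42H^3\zeta_k$.
- The third contributes at most $H\kappa^2\zeta_k$.

Three times the total is at most $24q(z)\sum_i\sigma_ia_i^2+\Gamma c_k$. This proves (N). ∎

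## C PROOF OF THE LOWER BOUNDS

The notation in this appendix is local. We bound the regret averaged over a prior, so we may fix the agent's random bits and treat it as deterministic.

### C.1 THE INSTANCES

Let $N$ be the largest power of two with $4N\le S$. The states are:

- a complete binary tree with $N$ leaves, whose root is the start state;
- $N$ good states and $N$ bad states, arranged in couples $j=1,\dots,N$;
- padding states, if needed.

Set $\chi=1$ on good states, $\chi=-1$ on bad states and $\chi=0$ elsewhere. The reward at $s$ is $(1+\chi(s))/2$. The $n_0=NA$ pairs at the leaves are called *arms*.

Let $\varepsilon=(SAHd)^{-5}$, $L=\log(eS/\varepsilon)$ and $d_0=\lceil16\log S\rceil$. Choose unit vectors $o_1,\dots,o_N\in\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

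Put $d'=d-1-d_0\ge d/2$. For an integer $b$ chosen below, the contexts have the form
$$x=(1,\ o_j,\ \xi/\sqrt b),\qquad\xi\in\{0,\pm1\}^{d'}\text{ with }b\text{ nonzero entries}.$$
We say that $x$ *selects* couple $j$. The unknown parameters are vectors $\vartheta_{z,j}\in[-\Delta,\Delta]^{d'}$, one for each arm and couple. The scores are linear in $x$ and are defined as follows.

- At an internal node, the first action targets the left child and all other actions target the right child. Good, bad and padding states target themselves. The target has score $L$, and all other states have score $0$.
- At arm $z$, the bad state of couple $j'$ has score $2L\langle o_{j'},o_j\rangle$. The good state of couple $j'$ has this score plus $\langle\vartheta_{z,j'},\xi\rangle$. All other states have score $0$. The targets are the two states of the selected couple.

Our choices of $\Delta$ make $d\Delta$ smaller than any prescribed absolute constant once $K\ge(SAHd)^C$. In particular $\eta:=b\Delta$ is small. The rows then have norm at most $2L+1$. Subtracting the last row from all rows at most doubles this.

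A *leak* is a transition to a state that is not a target. Each transition leaks with probability at most $\varepsilon$. Let $I_k$ be the arm that the agent would play in episode $k$ if nothing leaked. The expected number of visits to arm $z$ in that episode is at most $\mathbb 1\{I_k=z\}+H^2\varepsilon$.

*Values.* Write $t_z=\langle\vartheta_{z,j},\xi\rangle\in[-\eta,\eta]$ for the selected $j$. Away from the arms, $\mathbb E[\chi(s_{h+1})\mid z_h]=\rho\chi(s_h)$, where $\rho=(e^L-1)/(e^L+S-1)\ge1-\varepsilon$. At an arm this conditional mean is
$$\mu_z=\textstyle\sum_{j'}P(\text{couple }j'\mid z)\tanh\big(\langle\vartheta_{z,j'},\xi\rangle/2\big),\qquad|\mu_z-t_z/2|\le\varepsilon\eta+\eta^3.$$
Hence the expected return is
$$\tfrac H2+\textstyle\sum_h\lambda_h\,\mathbb E\big[\mathbb 1\{z_h\text{ is an arm}\}\mu_{z_h}\big],\qquad\lambda_h=\frac12\sum_{l=0}^{H-h-1}\rho^l.$$
Without a leak, exactly one arm is played, at step $h_0=1+\log_2N\le H/2$, and $\lambda_{h_0}\ge H/8$. The expected return is therefore within $C\eta(H^3\varepsilon+H\eta^2)$ of $H/2+\lambda_{h_0}t_{I_k}/2$. For any arm $z^*$, the regret of episode $k$ is thus at least
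$$\tfrac12\lambda_{h_0}(t_{z^*}-t_{I_k})-H\eta/1000.\tag{12}$$

We divide the episodes into at most $S^2Ad$ *phases* of equal length $T$, taking $T$ as large as possible and ignoring the remainder. Each phase has one context and one *planted* arm $z^*$. Note that $KH^2\varepsilon\le T/n_0$. We will show that $\mathbb E(t_{z^*}-t_{I_k})\ge\eta/8$ on average over each phase. Then (12) gives
$$\mathbb E\,\mathrm{Reg}(K)\ge cHK\eta.\tag{13}$$

*Information.* By Taylor's theorem for $\Phi$, changing the scores by a vector $a$ gives KL divergence at most $\frac12\sum_i\bar p_ia_i^2$. Here $\bar p$ is the distribution at some intermediate score vector.

Suppose we change one entry $\vartheta_{z,j,i}$ by $\Delta$, while the contexts remain the same functions of the past. Each visit to $z$ contributes at most $\Delta^2/2$ to the divergence. It contributes at most $\varepsilon\Delta^2/2$ if $j$ is not selected, and nothing if $\xi_i=0$. By the chain rule, the laws of the observations up to any given time satisfy
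$$\mathrm{KL}\le\tfrac12\Delta^2\big(\mathbb EN_z+T/n_0\big).\tag{14}$$
Here $N_z$ counts the episodes so far that select $j$ and have $\xi_i\ne0$ and $I_k=z$. The expectation is under the first law.

### C.2 FIXED CONTEXTS

Take $b=1$ and $\Delta=10^{-2}\sqrt{n_0/T}$. There is one phase for each $(j,i)\in[N]\times[d']$. Its context selects $j$ and has $\xi=e_i$. Draw the planted arms uniformly and independently, and set $\vartheta_{z,j,i}=\Delta\,\mathbb 1\{z=z^*\}$.

Fix a phase and the planted arms of all other phases. Let $\mathbb P_0$ be the law of the observations when nothing is planted in this phase, and $\mathbb P_z$ the law when $z^*=z$. By (14), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ over $z$ is at most $\Delta^2T/n_0=10^{-4}$.

By Pinsker's inequality, the expected fraction of the phase with $I_k=z^*$ is at most $1/n_0+0.01\le1/16$. So (13) holds. Since $T\le K/(Nd')$,
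$$\mathbb E\,\mathrm{Reg}(K)\ge cH\sqrt{Kn_0Nd'}\ge cHS\sqrt{dAK}.$$
This proves part (a).

### C.3 ADAPTIVE CONTEXTS

Let $b=\min\{d',\lfloor\sqrt{n_0}\rfloor\}$. If $b<512\log n_0$, part (b) follows from part (a). So assume $b\ge512\log n_0$.

Take $\lfloor d'/b\rfloor$ disjoint groups of $b$ coordinates. A *task* consists of a couple $j$ and a group. Each task lasts $n_0/2$ phases. In each phase, $z^*$ is drawn uniformly from the arms not yet planted in that task. Let $\Delta=10^{-2}/\sqrt T$, and draw all entries of $\vartheta$ independently and uniformly from $[-\Delta,\Delta]$.

Let $\mathcal G$ consist of the observations and planted arms of all earlier phases. The context selects $j$, and $\xi$ is supported on the group. Its entries are chosen one at a time:
$$\xi_i=\operatorname{sign}(\vartheta_{z^*,j,i}-\mathrm{med}_i).$$
Here $\mathrm{med}_i$ is a conditional median of $\vartheta_{z^*,j,i}$ given $\mathcal G$, $z^*$ and the signs already chosen. The conditioning variables take finitely many values, so the conditional laws have densities. Given $(\mathcal G,z^*)$, the $b$ signs are therefore independent and uniform.

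The likelihood of $\mathcal G$ is a product of transition probabilities and sign constraints. Each factor involves the parameters of at most one arm. So the arms have independent parameters given $\mathcal G$. It follows that, given $(\mathcal G,z^*)$, the vector $\xi$ is independent of the parameters of all arms other than $z^*$.

*The planted arm is good.* Fix a coordinate $i$ of the group, and write $\vartheta^\circ=\vartheta_{z^*,j,i}$. Condition on all planted arms, on all other entries of $\vartheta$, and on $\vartheta^\circ$ modulo $\Delta$. Two equally likely values of $\vartheta^\circ$ remain, at distance $\Delta$.

Under this conditioning, $\mathrm{med}_i$ is a function of the earlier observations. No earlier context used $\vartheta^\circ$, so (14) applies to these observations in both directions. The task has had at most $n_0T/2$ episodes, and $z^*$ is uniform over at least $n_0/2$ arms. Hence $\mathbb EN_{z^*}\le T$.

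By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}$ between the two laws has mean at most $0.01$. Le Cam's two-point bound gives
$$\mathbb E|\vartheta^\circ-\mathrm{med}_i|\ge\tfrac\Delta2(1-\mathbb E\,\mathrm{TV})\ge\Delta/4.$$
Since $\mathbb E[\xi_i\,\mathrm{med}_i]=0$, the left side equals $\mathbb E[\xi_i\vartheta^\circ]$. Summing over the group gives $\mathbb E\,t_{z^*}\ge\eta/4$.

*The other arms are not good.* Given $\mathcal G$, $z^*$ and their parameters, each $t_z$ with $z\ne z^*$ is a Rademacher sum with variance proxy $b\Delta^2$. Thus
$$\mathbb E\max_{z\ne z^*}(t_z)_+\le\Delta\sqrt{2b\log n_0}\le\eta/16.$$

*The planted arm is hard to find.* Condition on $\mathcal G$. Let $\mathbb P_z$ be the law of the context and observations of the phase when $z^*=z$. Let $\mathbb P_0$ be their law when $\vartheta$ follows its posterior and the signs are uniform and independent of $\vartheta$.

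The signs and the parameters of the arms other than $z$ have the same joint law in both experiments. Couple the experiments so that these variables agree. The scores then differ only at $z$, and by at most $2\eta$. Convexity of KL divergence and the chain rule give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le2\eta^2\big(\mathbb E_0N'_z+T/n_0\big),$$
where $N'_z$ counts the episodes of this phase with $I_k=z$.

Average over the at least $n_0/2$ candidates for $z^*$. By Pinsker's inequality, the expected fraction of the phase with $I_k=z^*$ is at most
$$2/n_0+\eta\sqrt{3T/n_0}\le1/16,$$
because $\eta^2T=10^{-4}b^2\le10^{-4}n_0$.

The three estimates give $\mathbb E(t_{z^*}-t_{I_k})\ge\eta/4-\eta/16-\eta/16=\eta/8$ on average over the phase. There are at least $cNn_0d/b$ phases, so $T\le CKb/(Nn_0d)$. Now (13) yields
$$\mathbb E\,\mathrm{Reg}(K)\ge cHKb/\sqrt T\ge cH\sqrt{b\,Nn_0dK}\ge c\sqrt b\;HS\sqrt{dAK}.$$
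Some realization of $\vartheta$ and of the planted arms attains this bound. Since $b\ge c\min\{d,\sqrt{SA}\}$, part (b) follows. ∎
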